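# Distributed Training of Overparameterized Classifiers: Optimal Dimension Independent Communication from Continuity and Sign Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

How many bits must distributed agents exchange to fit $N$ samples with an overparameterized model? Known bounds that are linear in $N$ concern special models and grow with a condition number. We show that for binary classification a topological condition is enough. Suppose that the model contains a continuous $P$-dimensional sphere of predictors, on which antipodal points have opposite outputs and zero outputs are rare. Suppose also that the samples are i.i.d., the input distribution is known, randomness is shared, and local computation is unrestricted. If $P\ge N\,\mathrm{poly}(1/\epsilon)$, then any number of agents can reach expected training error $\epsilon$ with $N\,\mathrm{poly}(1/\epsilon)$ expected bits each. The constants are universal: they do not depend on the architecture, the dimension, smoothness, conditioning or the data distribution. For fixed small $\epsilon$ and random labels, the order $N$ is optimal for every model. The result covers tanh networks of any depth with generic upper layers, and two-layer ReLU networks, when the inputs have a density and the first layer has a large constant times $N$ weights. Capacity alone is not enough: a discrete model of arbitrarily large capacity can require $e^{\Omega(N)}$ bits.

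## 1 Introduction

A gradient method for a model with $D$ parameters sends about $D$ numbers per round. When $D$ far exceeds the number of samples $N$, this is much more than the labels contain. Song et al. [2022] asked for the least communication with which an overparameterized model can be trained to near-zero loss. They proved a lower bound of order $N$ per agent. They also gave sketching algorithms for linear regression and for pyramidal networks with one wide layer.

These algorithms need a well-conditioned Jacobian. The network result also needs an initialization near which training stays. This leaves the general form of their question open:

> **(Q)** Which overparameterized models can be trained with $O(N)$ bits per agent? Are conditioning and near-linearity needed?

**Contributions.** We study (Q) for binary labels and i.i.d. samples with a known input distribution. Shared randomness and local computation are free. The only requirement on the model is an *antipodal $P$-sphere* with few ties (Definition 1). The number $P$ plays the role of a parameter count.

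1. **An optimal protocol for all such models.** If $P\ge CN\epsilon^{-19}$, then $CN\epsilon^{-14}$ bits per agent give expected training error $\epsilon$, for any number of agents (Theorem 4.1). With random labels, every model needs $\Omega(N)$ bits per agent (Theorem 3.1).
2. **High accuracy.** Two agents who also know the label distribution need only $N\,\mathrm{polylog}(N/\epsilon)$ bits, if $P\ge CN\epsilon^{-4}\log(1/\epsilon)$. This includes zero training error when $P\ge CN^5\log N$ (Theorem 4.2).
3. **Capacity does not suffice.** There is a finite model that fits the data exactly with overwhelming probability, but needs exponentially many bits (Theorem 3.2).
4. **Neural networks.** For inputs with a density, the condition holds for the tanh and ReLU networks of Corollary 4.3, with $P$ proportional to the number of first-layer weights.

| Work | Model | Loss | Cost per agent |
|---|---|---|---|
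| Song et al. [2022] | linear | squared | $\tilde O(N\log\frac1\epsilon)$ times a power of a condition number |
| Song et al. [2022] | pyramidal network, special initialization | squared | depends on conditioning and upper-layer sizes |
| Theorem 4.1 | any with a large antipodal sphere | 0–1 | $N\,\mathrm{poly}(1/\epsilon)$ |
| Theorem 4.2 | the same, two agents | 0–1 | $N\,\mathrm{polylog}(N/\epsilon)$ |

Table 1: Comparison of upper bounds. The first two algorithms are computationally efficient and need no data distribution. Ours bound communication only.

**Main idea.** The agents do not move through parameter space. They follow a public martingale in function space, which starts at zero and ends near a predictor of the model. Each step is spread evenly over $P$ orthogonal directions, so the martingale is perfectly conditioned however the model is parameterized. We derive its existence from the Borsuk–Ulam theorem. The agents then spend their bits on biasing it toward their labels.

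**Related work.** The bit complexity of distributed optimization goes back to Tsitsiklis and Luo [1987]. Vempala et al. [2020], Korhonen and Alistarh [2021] and Ghadiri et al. [2024] treat convex problems, with bounds at least linear in the dimension. Dimension dependence can be avoided for norm-bounded linear models [Acharya et al., 2019] or under a bound on the Hessian trace [Yue et al., 2023]. Distributed classification has been studied with protocols that exchange examples or hypotheses [Balcan et al., 2012; Kane et al., 2019], whose size in bits grows with the dimension. Appendix A credits the ideas used in the proofs.

## 2 Preliminaries

A *model* is a family of measurable functions $f_\theta:\mathcal X\to\mathbb R$, $\theta\in\Theta$. Its training error is
$$\mathrm{err}(\theta)=\frac1N\,\#\{i: y_if_\theta(x_i)\le0\}.$$

**Assumption 1 (Data).** The pairs $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, $i\le N$, are i.i.d. The law $\mu$ of $x_i$ is arbitrary and publicly known. The law of $y_i$ given $x_i$ is arbitrary and, unless stated otherwise, unknown. Each of $K\ge2$ agents holds $N/K$ samples.

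**Definition 1 (Antipodal sphere).** A model has an *antipodal $P$-sphere with tie rate $\eta$* if it contains predictors $f_s$, indexed by the unit sphere $S^P\subset\mathbb R^{P+1}$, such that:

- $s\mapsto f_s(x)$ is continuous for every $x$;
- $f_{-s}=-f_s$;
- $\mu(f_s=0)\le\eta$ for every $s$.

No modulus of continuity is required. For example, linear predictors on $\mathbb R^{P+1}$ qualify with $\eta=0$ whenever $\mu$ has a density.

**Definition 2 (Protocol).** The agents exchange prefix-free binary messages with a server that holds no data. All parties know the model, share random coins, and have unrestricted computation. At the end they all output the same $\theta\in\Theta$. The *cost* of an agent is the expected number of bits that it sends and receives.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. The symbols $c$, $C$, $O(\cdot)$ and $\Omega(\cdot)$ involve only universal constants. Labels are *random* if they are uniform and independent of the inputs.

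## 3 Communication Complexity Lower Bounds

The first bound is a standard consequence of Fano's inequality.

**Theorem 3.1.** *For any model and random labels, every protocol with $\mathbb E\,\mathrm{err}\le1/8$ costs each agent at least $N/11$ bits.*

One might expect a matching upper bound whenever the model has ample capacity. This is false.

**Theorem 3.2.** *Let $\mu$ be uniform on $\{\pm1\}^Q$ with any $Q\ge4^N$. Let the model consist of the coordinate functions and their negatives, and let the labels be random. With probability at least $1-e^{-2^N}$, some predictor has zero training error. For $K=2$ and large $N$, every protocol with $\mathbb E\,\mathrm{err}\le1/16$ has total cost at least $ce^{N/32}$.*

**Remark 1.** Neither continuity nor the tie condition can be dropped from Definition 1. The model above is a discontinuous odd image of a sphere of any dimension, with no ties. It also has the continuous odd version $f_s(x)=\sum_j\psi_j(s)x^{(j)}$, where the $\psi_j$ are odd bump functions with disjoint supports. This version has ties and obeys the same lower bound.

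Both theorems are proved in Appendix B.

## 4 Communication Efficient Algorithms

### 4.1 A perfectly conditioned martingale that ends near the model

In the constructions, $1/\epsilon\ge10$ is an integer and the tie rate is at most $\epsilon/2$. The theorems follow after rescaling $\epsilon$ by a constant.

There is $\gamma>0$ such that $\mu(|f_s|<\gamma)\le\epsilon$ for all $s$. Otherwise we could take $s_n\to s$ and $\gamma_n\to0$ violating this, and the reverse Fatou lemma would give $\mu(f_s=0)\ge\epsilon$. Define the clipped predictor
$$g_s=\max\{-1,\min\{1,f_s/\gamma\}\},\qquad\text{so that}\qquad \mu(|g_s|<1)\le\epsilon. \tag{1}$$

**Lemma 4.1.** *For every $\rho>0$ there is a finite rooted tree whose nodes carry functions $m:\mathcal X\to[-1,1]$, all constant on the cells of one finite partition, with the following properties.*

1. *The root carries $0$.*
2. *Each internal node $m$ has $2P$ children $m\pm\delta_1,\dots,m\pm\delta_P$. The $\delta_j$ are orthogonal, have equal norms, and satisfy $\|\delta_j\|_\infty\le\rho$.*
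3. *Each leaf $m$ has a parameter $s\in S^P$. Call the leaf* good *if $\|m-g_s\|\le\epsilon$. A uniformly random descent ends at a good leaf with probability at least $1-\rho$.*

For intuition, imagine a minimal surface through the origin that spans the sphere $\{g_s\}$. Brownian motion on it is a martingale, has isotropic steps, and ends on the boundary. The proof in Appendix C uses a dual argument and needs no such surface.

The tree does not depend on the samples, so all parties can fix it in advance.

### 4.2 An optimal protocol for any number of agents

Set
$$T=N\epsilon^{-9},\quad M=\epsilon^{-5},\quad B=\epsilon^{-2},\quad \ell=(\epsilon T)^{-1/2},\quad \rho=\min\{\ell,\epsilon M^{-T}\}. \tag{2}$$
A *continuation* from a node $m$ is a uniform descent, stopped at the first node $m'$ that is a leaf or satisfies $\|m'-m\|\ge\ell$. Its increment is $\Delta=m'-m$. Define
$$v_m(x)=\mathbb E\,\Delta(x)^2,\qquad u_i(m)=1+\epsilon+y_im(x_i)\in[\epsilon,2+\epsilon].$$

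**Algorithm 1 (Steered descent).** Start at the root $m_0=0$. For $t=0,\dots,T-1$:

1. **Propose.** Using shared coins, draw $M$ independent continuations from $m_t$, with increments $\Delta^1,\dots,\Delta^M$.
2. **Score.** Sample $i$ is *active* if $\sum_{t'\le t}v_{m_{t'}}(x_i)\le B$. For each $a\le M$, agent $k$ computes
$$S_{k,a}=\sum_{i\text{ active at agent }k}\ln\frac{u_i(m_t+\Delta^a)}{u_i(m_t)}.$$
3. **Quantize.** Agent $k$ sends the integer $J_{k,a}$ nearest to $\sqrt K\,S_{k,a}+G_{k,a}+U_{k,a}$. Here $G_{k,a}\sim\mathcal N(0,1)$ is private, and $U_{k,a}$ is shared and uniform on $[-\frac12,\frac12]$. The code is given in Appendix D.
4. **Update.** The server draws $a_t$ with probability proportional to $\exp\big(\sum_k(J_{k,a}-U_{k,a})/\sqrt K\big)$ and sends it to all agents. Everyone moves to $m_{t+1}=m_t+\Delta^{a_t}$.

**Output** the parameter of $m_T$ if it is a leaf, and a fixed $s\in S^P$ otherwise.

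**Theorem 4.1.** *There is a universal $C$ with the following property. Let $0<\epsilon\le1/2$ and let Assumption 1 hold. Suppose that the model has an antipodal $P$-sphere with tie rate $\epsilon/C$ and $P\ge CN\epsilon^{-19}$. Then Algorithm 1, with rescaled $\epsilon$, achieves $\mathbb E\,\mathrm{err}\le\epsilon$ at a cost of at most $CN\epsilon^{-14}$ bits per agent.*

For fixed $\epsilon\le1/8$ and random labels, the complexity of every such model is therefore $\Theta(N)$ bits per agent. The order of $P$ is also optimal in general, since halfspaces in $\mathbb R^{P+1}$ cannot fit $N\gg P$ random labels. We have not optimized the powers of $\epsilon$.

**Remark 2 (Squared loss).** The proof shows that $g_s(x_i)=y_i$ on all but an expected $\epsilon$ fraction of the samples. So the clipped predictor has expected mean squared loss at most $4\epsilon$. For labels in $[-1,1]$, one can fit the first $b$ signed binary digits separately. The predictor $\sum_{j\le b}2^{-j}g_{s_j}$, which uses $b$ copies of the model, then has expected mean squared loss $O(\epsilon+4^{-b})$.

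### 4.3 High accuracy for two agents

**Theorem 4.2.** *Let $K=2$, $N\ge2$ and $0<\epsilon\le1/2$. Let Assumption 1 hold with the joint law of $(x_i,y_i)$ known. Suppose that the model has an antipodal $P$-sphere with tie rate $\epsilon/C$ and $P\ge CN\epsilon^{-4}\log(1/\epsilon)$. Put $I=N\log_2(1/\epsilon)$. Then some protocol with $O(I\log^2I)$ bits achieves $\mathrm{err}\le\epsilon$ with probability at least $3/4$.*

Taking $\epsilon=1/(2N)$ gives zero training error with $O(N\log^3N)$ bits, provided that $P\ge CN^5\log N$ and the tie rate is at most $c/N$.

### 4.4 Neural networks

**Corollary 4.3.** *Let $\mu$ be any distribution with a density on $\mathbb R^d$. Theorems 4.1 and 4.2 apply with $P=n_1d-1$ to each of the following models.*

1. *A bias-free, fully connected tanh network of any depth and widths, with scalar output and first-layer matrix $W\in\mathbb R^{n_1\times d}$. The upper layers may be frozen at Lebesgue-almost any values, and $\|W\|_F$ may be fixed at any positive value.*
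2. *A two-layer ReLU network with biases and $2n_1$ hidden units.*

Thus, for fixed $\epsilon$, first-layer width $O(\lceil N/d\rceil)$ and $O(N)$ bits per agent suffice. No separation between inputs is assumed, and no bound on the eigenvalues of the tangent kernel.

## 5 Conclusion

For binary labels and a known input distribution, $O(N)$ communication follows from continuity, sign symmetry and few ties. It does not follow from capacity. The protocols may need enormous local computation, and they give no guarantee on test error. We leave open the case of unknown $\mu$, real-valued regression within the original model, and a cost of $O(N)$ with a constant independent of $\epsilon$.

## A Additional Related Literature

That about $N/d$ neurons can memorize $N$ points is known in the centralized setting [Baum, 1988; Bubeck et al., 2020]. Corollary 4.3 concerns the bits needed to find such a network. A related use of antipodal spheres as a dimension in learning theory appears in Chornomaz et al. [2025].

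The functions in the proof of Lemma 4.1 are $P$-plurisubharmonic in the sense of Harvey and Lawson [2013], and such functions are known to restrict topology. Controlled martingales whose covariance is a projection appear in Soner and Touzi [2003]. The volume bound from Borsuk–Ulam and Crofton's formula is classical. Rounding by a high-rank random walk is familiar from discrepancy theory [Lovett and Meka, 2015].

Algorithm 1 approximates a Doob transform. It uses selection among shared proposals, as in Havasi et al. [2019], and entropy-coded dithering [Zamir and Feder, 1992]. Theorem 3.2 is a set intersection bound for product distributions, in the spirit of Babai et al. [1986].

## B The Proofs of the Lower Bounds

**Proof of Theorem 3.1.** Fix an agent. Condition on all inputs, its own labels and all coins. Its predictions on the $N'\ge N/2$ other samples are then a function of the transcript on its link. Their expected number of errors is at most $N/8\le N'/4$. The labels are independent uniform bits. By Fano's inequality for each label and concavity of the binary entropy $h_2$, the transcript has conditional entropy at least $N'(1-h_2(1/4))\ge N/11$. This entropy is at most the expected length. ∎

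**Proof of Theorem 3.2.** The products $y_ix_i^{(j)}$ are independent uniform signs. So the probability that no coordinate fits exactly is $(1-2^{-N})^Q\le e^{-2^N}$.

Let $A_j$ be the event that one of $\pm x^{(j)}$ errs on at most a quarter of agent 1's samples. Define $B_j$ likewise for agent 2. These $2Q$ events are independent. By Hoeffding's inequality, their common probability is $p\le2e^{-N/16}\le e^{-4}$. By Markov's inequality, the protocol outputs an index $j$ satisfying $A_j\cap B_j$ with probability at least $1/2$.

Fix all coins, and let $\Pi$ be the transcript. Let $a_j(t)$ and $b_j(t)$ be the conditional probabilities of $A_j$ and $B_j$ after $t$ bits. The agents' data remain conditionally independent. Hence $a_jb_j$ is a martingale, and each bit changes at most one of its factors.

Let $\tau_j$ be the first time that $\max\{a_j,b_j\}\ge\sqrt p$. At that time the other factor is below $\sqrt p$. If $\tau_j=\infty$, the final product is below $p$. Optional stopping gives
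$$\mathbb P(\text{success})\le p+\sqrt p\sum_j\mathbb E\big[\max\{a_j(\tau_j),b_j(\tau_j)\};\ \tau_j<\infty\big].$$
For $a\ge\sqrt p$, the Bernoulli divergence satisfies $\mathrm{kl}(a\|p)\ge a\ln(a/p)-a\ge a$. Moreover, $\mathrm{kl}(a_j(t)\|p)$ and $\mathrm{kl}(b_j(t)\|p)$ are submartingales. So the sum is at most $\sum_j\big(I(A_j;\Pi)+I(B_j;\Pi)\big)$, which is at most $H(\Pi)$ by independence. Averaging over the coins, the total cost $L$ satisfies $1/2\le p+\sqrt p\,L$. ∎

## C The Proof of Lemma 4.1

We reduce to finite dimension, define a value function for trees, and show that it vanishes at the origin. We may assume $\rho\le\epsilon/8$.

**Step 1: Finite dimension.** By dominated convergence, $s\mapsto g_s$ is continuous into $L^2(\mu)$, so its image is compact. Hence there is a finite partition of $\mathcal X$, with cells of positive measure, such that the conditional expectation $\phi(s)$ of $g_s$ satisfies $\|\phi(s)-g_s\|\le\epsilon/2$ for all $s$.

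Let $\mathcal E$ be the Euclidean space of functions constant on the cells. The map $\phi:S^P\to\mathcal E$ is continuous and odd. Its image $\Sigma$ lies in the cube $\{\|m\|_\infty\le1\}$. Choose $h_0>0$ such that $\|\delta\|\le h_0$ implies $\|\delta\|_\infty\le\rho$ in $\mathcal E$.

**Step 2: A value function.** Call a finite tree in $\mathcal E$ *admissible* if each internal node $m$ has children $m\pm he_j$, $j\le P$, for some orthonormal $e_1,\dots,e_P$ and some $h\in(0,h_0]$. Define
$$V(m)=\inf\ \mathbb E\,\mathrm{dist}(\text{leaf},\Sigma),$$
where the infimum is over admissible trees rooted at $m$ and the descent is uniform.

The one-node tree shows that $V=0$ on $\Sigma$. Translating trees shows that $V$ is 1-Lipschitz. Negating them shows that $V$ is even. Attaching nearly optimal trees to the children of a root gives
$$V(m)\le\frac1{2P}\sum_{j=1}^P\big(V(m+he_j)+V(m-he_j)\big) \tag{3}$$
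for every orthonormal $P$-frame and every $h\le h_0$.

**Step 3: $V(0)=0$.** If $\dim\mathcal E\le P$, the Borsuk–Ulam theorem gives $0\in\Sigma$, and we are done. Otherwise, suppose that $V(0)>0$.

Let $F=V*\kappa+\lambda\|\cdot\|^2$, where $\kappa$ is an even smooth mollifier and $\lambda>0$. Then $F$ is smooth and even, with bounded Hessian. Convolution preserves (3). Letting $h\to0$ gives
$$\sum_{j=1}^P\langle e_j,\nabla^2F(m)e_j\rangle\ge2P\lambda \tag{4}$$
for every $m$ and every orthonormal $P$-frame.

Take $\lambda$ and the support of $\kappa$ small, and take a smooth odd map $\psi$ uniformly close to $\phi$. Then $\max F\circ\psi<F(0)$. Let $\psi_t$ be the image of $\psi$ under the flow of $-\nabla F$, which exists for all $t\ge0$. The flow commutes with negation and does not increase $F$. So every $\psi_t$ is odd and avoids a fixed ball of radius $r>0$ around $0$.

Consider the $P$-dimensional Jacobian of $\psi_t$ at a point of $S^P$. If it is zero initially, it stays zero. Otherwise its logarithmic derivative is minus the trace of $\nabla^2F$ on the tangent plane. By (4), the volume counted with multiplicity satisfies
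$$\mathrm{vol}_P(\psi_t)\le e^{-2P\lambda t}\,\mathrm{vol}_P(\psi)\longrightarrow0.$$
The radial projection $\hat\psi_t=\psi_t/\|\psi_t\|$ has volume at most $r^{-P}\mathrm{vol}_P(\psi_t)$, which also tends to zero.

On the other hand, $\hat\psi_t$ is odd. By Borsuk–Ulam, it meets every linear subspace of codimension $P$. Crofton's formula on the sphere says that its volume equals $\frac12\mathrm{vol}(S^P)$ times the expected number of preimages of a uniformly random such subspace. So its volume is at least $\frac12\mathrm{vol}(S^P)$, a contradiction.

**Step 4: Staying in the cube.** By Step 3 and equivalence of norms, some admissible tree rooted at $0$ has $\mathbb E\,\mathrm{dist}_\infty(\text{leaf},\Sigma)\le\rho^2/2$. By Markov's inequality, the leaf is farther than $\rho$ from $\Sigma$ with probability at most $\rho/2$.

The descent is a martingale, so its sup-distance to the cube is a submartingale. By Doob's inequality, that distance ever exceeds $\rho$ with probability at most $\rho/2$. Cut the tree where this first happens, and divide all functions by $1+2\rho$.

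All nodes now lie in the cube. With probability at least $1-\rho$, the leaf is within $3\rho\le\epsilon/2$ of some $\phi(s)$. Give it that parameter $s$, and give the other leaves arbitrary parameters. ∎

## D The Proof of Theorem 4.1

We use the parameters (2) and assume $P\ge4N\epsilon^{-19}$. We prove that the expected error is $O(\epsilon)$ and the cost is $O(N\epsilon^{-14})$.

### D.1 A leave-one-out lemma

Fix one sample $(x,y)$ and write $u(m)=1+\epsilon+ym(x)$. Let $\mathbb P^-$ be the law of the data and the run when this sample is omitted from all scores. Under $\mathbb P^-$, the run is independent of $(x,y)$. We still define the activity of the sample by the usual rule.

Let $m$ be the last node and $s$ the output. Let $\mathcal G$ be the event that $m$ is a good leaf and the sample stays active throughout.

**Lemma D.1.** *Suppose that, for some random variable $Z$, the likelihood ratio $\Lambda=d\mathbb P/d\mathbb P^-$ satisfies $\Lambda\ge u(m)e^{-Z}/(1+\epsilon)$ on $\mathcal G$. Suppose also that*
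$$\mathbb P^-(\mathcal G^c)=O(\epsilon),\qquad \|\mathbb E^-m\|=O(\epsilon),\qquad \mathbb E^-|Z|=O(\epsilon).$$
*Then $\mathbb P(g_s(x)\ne y)=O(\epsilon)$.*

*Proof.* Let $\mathcal A=\mathcal G\cap\{g_s(x)=y\}$. Since $e^{-Z}\ge1-|Z|$ and $u\le2(1+\epsilon)$,
$$\mathbb P(\mathcal A)\ge\frac{\mathbb E^-[u(m)\mathbf 1_{\mathcal A}]}{1+\epsilon}-2\,\mathbb E^-|Z|.$$
If $g_s(x)=-y$, then $u(m)\le\epsilon+|m(x)-g_s(x)|$. Therefore
$$u(m)\mathbf 1_{\mathcal A^c}\le3\cdot\mathbf 1_{\mathcal G^c}+3\cdot\mathbf 1\{|g_s(x)|<1\}+\epsilon+|m(x)-g_s(x)|\,\mathbf 1\{m\text{ is a good leaf}\}.$$
Under $\mathbb P^-$, the input $x$ is independent of $(m,s)$. By (1) and the definition of a good leaf, the right side has mean $O(\epsilon)$. Independence also gives $\mathbb E^-u(m)\ge1+\epsilon-\|\mathbb E^-m\|$. So $\mathbb P(\mathcal A)\ge1-O(\epsilon)$. ∎

### D.2 The training error

By the dithering identity,
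$$J_{k,a}-U_{k,a}=\sqrt K\,S_{k,a}+G_{k,a}+U'_{k,a},$$
where $U'_{k,a}$ is uniform on $[-\frac12,\frac12]$ and independent of the scores, the Gaussians and the past. Put $S_a=\sum_kS_{k,a}$. The server therefore selects $a$ with probability
$$p_a\propto e^{S_a+\zeta_a},$$
where the $\zeta_a$ are fresh, i.i.d., centered, and sub-Gaussian with variance proxy at most $2$. In this subsection, the run means the sequence of proposals, noises $\zeta$ and selected indices. Steps 1 and 2 are under $\mathbb P^-$.

**Step 1: The other samples cause little drift.** A continuation has $\mathbb E\Delta=0$ and $\|\Delta\|\le2\ell$. For a unit vector $e$, Bessel's inequality shows that one step of the tree has variance at most $\|\delta_1\|^2/P$ along $e$. Summing over the martingale steps gives
$$\mathbb E\langle e,\Delta\rangle^2\le\mathbb E\|\Delta\|^2/P\le4\ell^2/P.$$

Let $d_t$ be the conditional mean of $\Delta^{a_t}$ given the data and the past. Since $\langle e,\Delta^{a_t}\rangle^2\le\sum_a\langle e,\Delta^a\rangle^2$, we have $\|d_t\|\le2\ell\sqrt{M/P}$. Thus
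$$\sum_t\|d_t\|\le2\sqrt{\frac{TM}{\epsilon P}}\le\epsilon^2. \tag{5}$$
In particular, $\|\mathbb E^-m_T\|\le\epsilon^2$. The event $\mathcal G$ can fail in three ways.

- *No leaf is reached.* Expanding $\|m_T\|^2\le1$ and using (5) gives $\mathbb E^-\sum_t\|\Delta^{a_t}\|^2\le2$. On this event every increment has norm at least $\ell$, so its probability is at most $2/(T\ell^2)=2\epsilon$.
- *The leaf is not good.* The selected path has density at most $M^T$ with respect to uniform descent. So this has probability at most $M^T\rho\le\epsilon$.
- *The sample becomes inactive.* By independence, $\mathbb E^-\sum_tv_{m_t}(x)\le4T\ell^2=4/\epsilon$. So this has probability at most $4/(\epsilon B)=4\epsilon$.

Hence $\mathbb P^-(\mathcal G^c)\le7\epsilon$.

**Step 2: The other samples rarely have a strong preference.** For each sample, the selected scores telescope until it becomes inactive. So their total over all samples and stages is at most $N\ln2$.

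When both $u$ and $u+z$ are at least $\epsilon$, we have $\ln(u+z)-\ln u\ge z/u-z^2/(2\epsilon^2)$. An unselected proposal therefore has conditional mean score at least
$$-\frac1{2\epsilon^2}\sum_{i\text{ active}}v_{m_t}(x_i).$$
By the activity rule, these bounds sum over $t$ to at least $-NB/(2\epsilon^2)$.

Let $q_a\propto e^{\zeta_a}$. This probability vector is independent of the proposals. Combining the last two bounds gives
$$\mathbb E^-\sum_t\sum_a(p_a-q_a)S_a\le N\ln2+\frac{NB}{2\epsilon^2}\le N\epsilon^{-4}.$$
The inner sum equals $\mathrm{KL}(p\|q)+\mathrm{KL}(q\|p)$. By Pinsker's inequality,
$$\mathbb E^-\sum_t\|p-q\|_1^2\le N\epsilon^{-4}. \tag{6}$$

Let $\bar\zeta$ be the average of the $\zeta_a$. Jensen's inequality gives $q_a\le e^{\zeta_a-\bar\zeta}/M$, so $\mathbb E\sum_aq_a^2\le e^4/M$. Now write
$$\bar\Delta_t:=\sum_ap_a\Delta^a=\sum_aq_a\Delta^a+\sum_a(p_a-q_a)\Delta^a.$$
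The terms of the first sum on the right are uncorrelated. The second sum has norm at most $2\ell\|p-q\|_1$. By (6) and (2),
$$\mathbb E^-\sum_t\|\bar\Delta_t\|^2\le8\ell^2\Big(\frac{e^4T}{M}+N\epsilon^{-4}\Big)=O(\epsilon^4). \tag{7}$$

**Step 3: Restoring the sample.** Put $r_a=u(m_t+\Delta^a)/u(m_t)$ if the sample is active, and $r_a=1$ otherwise. The activity of every other sample depends only on that sample and the path. So restoring $(x,y)$ changes the selection probabilities from $p_a$ to $p_ar_a/\bar r_t$, where $\bar r_t=\sum_ap_ar_a$, and changes no other transition. Thus $\Lambda=\prod_t(r_{a_t}/\bar r_t)$.

On $\mathcal G$, the numerators telescope to $u(m_T)/(1+\epsilon)$. The product of the denominators is at most $e^Z$, where
$$Z=\sum_t(\bar r_t-1)=\sum_t\mathbf 1\{\text{active at }t\}\,\frac{y\bar\Delta_t(x)}{u(m_t)}.$$
Under $\mathbb P^-$, the conditional mean of $\bar\Delta_t$ is $d_t$. Split $Z$ into its predictable part and a martingale. Using $u\ge\epsilon$, the independence of $x$ from the run, (5) and (7), we obtain
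$$\mathbb E^-|Z|\le\frac1\epsilon\,\mathbb E^-\sum_t\|d_t\|+\frac1\epsilon\Big(\mathbb E^-\sum_t\|\bar\Delta_t\|^2\Big)^{1/2}=O(\epsilon).$$
Lemma D.1 applies to each sample, so $\mathbb E\,\mathrm{err}=O(\epsilon)$.

### D.3 The number of bits

Write $z_i=(x_i,y_i)$, and let $\mathcal D_k$ be the data of agent $k$. Let $\mathcal T$ record all shared coins, all noisy scores $\sqrt K\,S_{k,a}+G_{k,a}$ and all selected indices. Since the samples are independent,
$$I(\mathcal D_k;\mathcal T)\le\sum_{i\text{ at agent }k}I(z_i;\mathcal T\mid z_{-i})\le\sum_{i\text{ at agent }k}\mathbb E\,\mathrm{KL}\big(\mathbb P_{\mathcal T\mid z}\,\big\|\,\mathbb P^{-i}_{\mathcal T\mid z}\big), \tag{8}$$
where $\mathbb P^{-i}$ omits sample $i$.

Omitting a sample only shifts the means of unit Gaussians, by $\sqrt K\ln r_a$. We have $|\ln r_a|\le|\Delta^a(x_i)|/\epsilon$. By the chain rule and the activity rule, each term on the right of (8) is at most $KMB/(2\epsilon^2)$. Hence $I(\mathcal D_k;\mathcal T)=O(N\epsilon^{-9})$.

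The *view* of agent $k$ consists of the shared coins so far, its earlier messages and the indices that it has received. The server knows this view. Given the view and $\mathcal D_k$, the next integer is a rounded unit Gaussian, which has entropy $O(1)$. The agent sends $TM$ integers. So the chain rule gives
$$\sum H(J\mid\text{view})\le I(\mathcal D_k;\mathcal T)+O(TM).$$

Encode each integer with a Shannon code for its conditional law given the view, computed as if the labels were random. This requires only $\mu$. The true law of the data has density at most $2^N$ with respect to that reference law. By data processing and the chain rule, the mismatch adds at most $N$ bits in total. Rounding up the code lengths adds at most $TM$ bits, and the indices cost $T\lceil\log_2M\rceil$ bits. The cost is therefore $O(TM)=O(N\epsilon^{-14})$. ∎

## E The Proof of Theorem 4.2

We build a long protocol that reveals little information, and then compress it with the following result.

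**Fact 1 [Sherstov, 2018].** *Consider a randomized two-party protocol with finite, independent inputs and information cost at most $I\ge2$. For any fixed $\delta>0$, there is a public-coin protocol with $O_\delta(I\log^2I)$ bits that simulates it. The joint law of the inputs and the simulated transcript is within total variation distance $\delta$ of the original.*

For independent inputs, the information cost equals the mutual information between the pair of inputs and the transcript.

Set $B=14\ln(1/\epsilon)$ and assume $P\ge4NB\epsilon^{-4}$. Use the tree of Lemma 4.1. Below, $o(1)$ refers to $\rho\to0$ with $N$ and $\epsilon$ fixed.

**The long protocol.** At an internal node $m$, draw public uniform indices $j\le P$ and $k\in\{1,2\}$. Sample $i$ is active if the sum of its earlier values $\xi_i^2$ is below $B$. Put
$$\xi_i=y_i\delta_j(x_i)/u_i(m)$$
if it is active, and $\xi_i=0$ otherwise. Agent $k$ sends a sign $\sigma$ with mean $2\sum_{i\text{ at agent }k}\xi_i$. Both move to $m+\sigma\delta_j$. At a leaf they output its parameter.

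This is well defined because $|\xi_i|\le\rho/\epsilon=o(1)$. While sample $i$ is active, each step multiplies $u_i$ by $1+\sigma\xi_i$. In Steps 1–3 we average over $k$, so the run is the sequence of pairs $(j,\sigma)$. We work under $\mathbb P^-$. There, $\sigma$ has mean $\Xi=\sum_i\xi_i$, summed over the samples other than $(x,y)$. We write $\xi$ for the value of the omitted sample.

**Step 1: Drift.** Telescoping and $\ln(1+z)\ge z-z^2$ give
$$\mathbb E^-\sum_t\Xi^2\le N\ln2+N(B+1)\le2NB. \tag{9}$$
The conditional mean of a step is $d_t=P^{-1}\sum_j\Xi_j\delta_j$, where $\Xi_j$ is the value of $\Xi$ for index $j$. By orthogonality, $\|d_t\|^2=\|\delta_1\|^2\,\mathbb E_j\Xi_j^2/P$.

Let $\beta=\mathbb E^-\sum_t\|d_t\|$. Expanding the squared norm of the leaf gives $\mathbb E^-\sum_t\|\delta_1\|^2\le1+2\beta$. By Cauchy–Schwarz and (9),
$$\beta^2\le(1+2\beta)\,\frac{2NB}P\le(1+2\beta)\,\frac{\epsilon^4}2.$$
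So $\beta\le\epsilon^2$, and the leaf satisfies $\|\mathbb E^-m\|\le\epsilon^2$.

By (9), the divergence of the run from uniform descent is at most $2NB$. So the leaf fails to be good with probability at most $(2NB+1)/\ln(1/\rho)=o(1)$.

**Step 2: The likelihood ratio.** We have
$$\Lambda=\prod_t\frac{1+\sigma\Xi+\sigma\xi}{1+\sigma\Xi}=\prod_t(1+\sigma\xi)\cdot\prod_t\Big(1-\frac{\xi\Xi}{(1+\sigma\xi)(1+\sigma\Xi)}\Big).$$
On $\mathcal G$, the first product on the right equals $u(m)/(1+\epsilon)$. Write the second as $e^{-Z}$, and put $Y=\sum_t\xi\Xi$. Then $|Z-Y|\le o(1)\sum_t|\xi\Xi|$. This has mean $o(1)$, by (9) and $\sum_t\xi^2\le B+1$.

The predictable part of $Y$ is $\sum_t\mathbf 1\{\text{active}\}\,y\,d_t(x)/u(m_t)$. Its mean absolute value is at most $\beta/\epsilon\le\epsilon$. The martingale part has variance at most $2NB(\rho/\epsilon)^2=o(1)$. So for small $\rho$, both $\mathbb E^-|Y|$ and $\mathbb E^-|Z|$ are at most $2\epsilon$.

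**Step 3: The sample stays active.** For small $z$ we have $\sqrt{1+z}\le1+z/2-z^2/9$. Hence
$$\prod_t\sqrt{1+\sigma\xi}\;\exp\Big(\frac19\sum_t\xi^2-\frac Y2\Big)$$
is the final value of a nonnegative supermartingale started at $1$. The product of square roots is at least $\sqrt{\epsilon/2}$. If the sample becomes inactive and $Y\le1$, the whole expression is at least $\sqrt{\epsilon/2}\,e^{B/9-1/2}\ge c/\epsilon$. So this has probability $O(\epsilon)$, as does the event $Y>1$.

Lemma D.1 now gives $\mathbb E\,\mathrm{err}=O(\epsilon)$.

**Step 4: Compression.** Include the public indices in the transcript, and apply the argument of (8) to all $N$ samples. Omitting sample $i$ changes the mean of a nearly unbiased sign by at most $2|\xi_i|$. So this sample contributes $O(\mathbb E\sum_t\xi_i^2)=O(B)$, and the information cost is $O(N\log(1/\epsilon))$.

The protocol uses only the labels and the cells that contain the inputs. Its inputs are therefore finite and independent. Apply Fact 1 with $\delta=1/8$. In both protocols the transcript depends on the data only through the labels and cells, so the total variation bound extends to the full data. By Markov's inequality, the long protocol has error $O(\epsilon)$ with probability at least $7/8$. The compressed one does so with probability at least $3/4$. ∎

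## F The Proof of Corollary 4.3

**Tanh networks.** Write $f_W(x)=\Gamma(\tanh(Wx))$, where the upper layers form an odd analytic function $\Gamma$. Then $W\mapsto f_W$ is continuous and odd on any Frobenius sphere.

For a fixed $z\ne0$, the value $\Gamma(z)$ is an analytic function of the upper weights that is not identically zero. So for almost all upper weights, $\Gamma$ has no zero in the finite set $\{-1,0,1\}^{n_1}\setminus\{0\}$.

Given $W\neq0$, choose $x$ with $Wx\ne0$. Then $f_W(tx)\to\Gamma(\mathrm{sign}(Wx))\ne0$ as $t\to\infty$. Thus $f_W$ is a nonzero analytic function, its zero set is Lebesgue-null, and the tie rate is $0$.

**ReLU networks.** The function $\chi(z)=(z+1)_+-(z-1)_+-1$ is odd and equals $\mathrm{sign}(z)$ for $|z|\ge1$. The model therefore contains the continuous odd family
$$f_W(x)=\sum_{j=1}^{n_1}3^{-j}\chi(w_j^\top x),\qquad\|W\|_F=R.$$
Some row has $\|w_j\|_2\ge R/\sqrt{n_1}$. Outside the slab $\{|w_j^\top x|\le1\}$, the function $f_W$ is affine on each of finitely many polyhedra. On each of them, its constant term is a nonempty signed sum of distinct powers of $3$, and so is nonzero. Hence the zero set outside the slab is null.

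Since $\mu$ has a density, the measure of the slab tends to zero as $R\to\infty$, uniformly over its direction. Any positive tie rate is therefore attained for large $R$. ∎
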